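\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The cooperation capacity of social networks\\ with coevolving opinions and actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a population that plays a Public Goods Game while exchanging opinions, following the coevolutionary model of Davidson, Zino, Cao and Ye. We ask what fraction of the players can be led to cooperate, from every initial state, by choosing the social network. We fix finitely many player types, their frequencies, the per-capita return of the game, and a bound on the ratio between the two weights of a link. We prove that the optimal fraction converges as the population grows, that no finite network exceeds its limit, and that this limit equals the limiting value of explicit linear programs. For undirected networks, chains of identical communities are asymptotically optimal. We also obtain a closed formula for committed cooperators on undirected networks of unprejudiced players with moderate costs and a common self-consistency ratio. When committed cooperators are present, the linear programming characterisation extends to nonlinear public goods with increasing returns.
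\end{abstract}

\section{Introduction}\label{sec:intro}

People often contribute to a common cause at a personal loss, because they are influenced by the views of others and wish to act on their own. Whether a few supporters can mobilise everyone else then depends on who talks to whom. The effect of social structure on this outcome is a long-standing question for threshold models of collective action~\cite{granovetter,morris} and for evolutionary games~\cite{allen}.

Building on~\cite{aghbolagh}, Davidson, Zino, Cao and Ye~\cite{source} modelled this mechanism by coupling a Public Goods Game (PGG) with Friedkin--Johnsen opinion dynamics. For players without prejudices, they showed that universal cooperation can be an equilibrium, while universal defection always is. Their sequel~\cite{sequel} gives a region of attraction for universal cooperation, in which every initial opinion already favours cooperating. Any escape from universal defection must therefore be driven by prejudices, a case left open in~\cite{source}. For the coordination version of the model, Raineri, Ye and Zino~\cite{raineri} fix the network and prove that selecting a smallest committed minority is NP-complete. These results do not say how much cooperation the mechanism is able to create.

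In this paper, we determine that amount. Take any finite set of player types, with arbitrary prejudices, and let a designer who knows the types choose the network. The only restriction is that the two weights of a link differ by at most a factor $R$, so that $R=1$ gives the undirected networks of~\cite{source,sequel}. Let $K_n^*(\rho)$ be the largest number of the $n$ players whose eventual cooperation can be guaranteed when the per-capita return of the PGG is $\rho$. We construct linear programs, of size polynomial in a resolution $N$ and with values $V_N(\rho)$, such that
\[
\lim_{n\to\infty}\frac{K_n^*(\rho)}{n}=\sup_n\frac{K_n^*(\rho)}{n}=\lim_{N\to\infty}V_N(\rho).
\]
We call this number the \emph{cooperation capacity}.

The closest results on networks concern binary actions without opinions. Morris~\cite{morris} proved that, among identical players on an undirected network, an action with threshold above $1/2$ cannot be contagious. P\k{e}ski~\cite{peski} found the corresponding sharp result for thresholds drawn independently of position, on undirected networks in which every neighbour has a small weight. Here the types may be placed at will, links may be strong and non-reciprocal, and each player influences the others through a whole trajectory of opinions. For $R>1$, the potential arguments of~\cite{morris,peski} are unavailable.

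We use several ideas from other fields. The main constraint of our programs is a many-step network analogue of \emph{sequential obedience}, by which Morris, Oyama and Takahashi~\cite{mot} characterised information design in binary-action supermodular games. They also gave a coalitional form of it for potential games, and a polynomial-size version for binary network coordination appears in~\cite{robust}. To turn a solution into a network, we use Jakobsen's random sequences with indistinguishable subsequences~\cite{jakobsen,timeability}. Our chains follow the principle of spatial coupling from coding theory~\cite{kru,yedla}, and their selection of potential maximisers parallels~\cite{fmp}.

Our contributions are threefold. Theorem~\ref{thm:capacity} characterises the capacity for every $R\geq1$. Theorem~\ref{thm:undirected} shows that, for $R=1$, it is approached by chains of communities, and leads to the closed formula of Corollary~\ref{cor:formula}. Theorem~\ref{thm:nonlinear} treats populations with committed cooperators under increasing returns, where decisions depend on the actions of others as well as their opinions, as anticipated in~\cite{source}. Section~\ref{sec:model} sets up the problem, Section~\ref{sec:results} states and proves the results, and Section~\ref{sec:conclusion} discusses what remains open.

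\section{The Model}\label{sec:model}

\subsection{Preliminaries}

Vectors and matrices are set in bold, and inequalities between vectors hold entrywise. A network on the players $\mathcal V=\{1,\dots,n\}$ is a nonnegative matrix $\mat W$ whose rows sum to $1$, where $w_{ij}$ is the influence of $j$ on $i$. As in~\cite{source}, self-loops are allowed. Throughout, we fix a real $R\geq1$ and write $\mathcal W_n$ for the set of networks with
\[
w_{ij}\leq Rw_{ji}\qquad\text{for all }i,j\in\mathcal V.
\]

\subsection{Coevolutionary Model}

Player $i$ has an action $x_i\in\{0,1\}$, where $1$ means cooperation, and an opinion $y_i\in[0,1]$. Their \emph{type} consists of positive weights $\alpha_i,\beta_i,\lambda_i$ summing to $1$, placed on the PGG, social influence and self-consistency, together with a prejudice $u_i\in[0,1]$ and an attachment to it $\gamma_i\in[0,1]$. Let $\mu_i=\lambda_i/(\beta_i+\lambda_i)$ be the self-consistency ratio. If $r$ is the public good multiplier, we call $\rho=r/n$ the \emph{return}. A social dilemma has $\rho<1$, but the formulas below make sense for every real $\rho$.

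For $s\in[0,1]$, define
\begin{align*}
\delta_i(s)&=\alpha_i(\rho-1)+\beta_i\mu_i\big(\gamma_iu_i+(1-\gamma_i)s-\tfrac12\big),\\
X_i(s)&=1\text{ if }\delta_i(s)>0,\qquad X_i(s)=0\text{ otherwise},\\
f_i(s)&=(1-\mu_i)\big(\gamma_iu_i+(1-\gamma_i)s\big)+\mu_iX_i(s).
\end{align*}
Both $X_i$ and $f_i$ are nondecreasing and left-continuous. They depend on $i$ only through its type, so we also index them by types, or by groups of players of one type. The \emph{exposure} of player $i$ is $s_i=(\mat W\vect y)_i$. In the best-response dynamics of~\cite{source}, each player in the active set $\mathcal R(t)$ updates to
\begin{equation}\label{eq:update}
x_i(t+1)=X_i(s_i(t)),\qquad y_i(t+1)=f_i(s_i(t)),
\end{equation}
and the others keep their states. We retain the standing assumption of~\cite{source}.

\begin{assumption}\label{a:revision}
For some $T<\infty$, every player is active at least once in any $T$ consecutive timesteps.
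\end{assumption}

A type is \emph{committed} if $f\equiv1$, that is, if $\gamma=u=1$ and $\delta>0$. We assume that such a type is present only where we say so.

\subsection{Guaranteed Cooperation}

Let $F_i(\vect y)=f_i((\mat W\vect y)_i)$, and set $\vect y^0=\vect0$ and $\vect y^{k+1}=\vect F(\vect y^k)$. This sequence increases to a limit $\vect y^*$. Define
\[
K(\mat W,\rho)=\sum\nolimits_{i\in\mathcal V}X_i\big((\mat W\vect y^*)_i\big).
\]
The next result shows that $K$ is exactly the number of cooperators that the network guarantees. It is a standard monotonicity argument (compare~\cite{raineri}), given in the Appendix.

\begin{proposition}\label{prop:least}
Under Assumption~\ref{a:revision}, the players counted by $K(\mat W,\rho)$ cooperate from some time onwards, whatever the initial state. From the state $(\vect0,\vect0)$, no other player ever cooperates. Moreover, $K$ is nondecreasing in $\rho$, and it does not decrease under sufficiently small perturbations of $(\mat W,\rho)$.
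\end{proposition}

A \emph{population} is a finite set $\Theta$ of types with rational frequencies $p_\tau>0$. Sizes $n$ are always such that every $np_\tau$ is an integer, and $\rho$ stays fixed as $n$ grows. Any finite group of players, however heterogeneous, defines a population. Our object of study is
\[
K_n^*(\rho)=\max\nolimits_{\mat W\in\mathcal W_n}K(\mat W,\rho).
\]

\section{Main Results}\label{sec:results}

We first characterise the limit of $K_n^*/n$. We then describe optimal undirected networks, and finally turn to nonlinear public goods.

\subsection{The Cooperation Capacity}

Fix an integer $N\geq2$. We track opinions on a ladder with \emph{rungs} $k=0,\dots,N-1$, and write
\[
f_{\tau,k}=f_\tau(k/N),\quad \Delta_{\tau,k}=f_{\tau,k}-f_{\tau,k-1},\quad g_k=\max_\tau f_{\tau,k}.
\]
Climbing to rung $k\geq1$ will require an exposure of $(k+1)/N$. Let $\bar m\geq0$ be the largest rung such that
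\begin{equation}\label{eq:cap}
g_{k-1}\geq(k+1)/N\qquad\text{for all }1\leq k\leq\bar m.
\end{equation}
A \emph{class} $a$ is a type together with a final rung $m_a\leq\bar m$.

\begin{definition}[Plan]\label{def:plan}
A plan consists of nonnegative numbers $q_a$, $M_{ab}$ and $Z_{ab}^{kl}$, for classes $a,b$ and rungs $1\leq k\leq m_a$, $1\leq l\leq m_b$. With $E_{ab}=RM_{ab}+M_{ba}$, they must satisfy the following.

\emph{(P1)} The $q_a$ of type $\tau$ sum to $p_\tau$, and $\sum_bE_{ab}=q_a$.

\emph{(P2)} $Z_{ab}^{kl}\leq M_{ab}$, and $Z_{ab}^{kl}$ is nondecreasing in $k$ and nonincreasing in $l$.

\emph{(P3)} For all $a$ and $1\leq k\leq m_a$,
\begin{multline*}
\sum_b\Big[E_{ab}f_{b,0}+\sum_{l=1}^{m_b}\big(RZ_{ab}^{kl}+M_{ba}-Z_{ba}^{lk}\big)\Delta_{b,l}\Big]\\
\geq q_a(k+1)/N.
\end{multline*}
The value of the plan is $\sum_aq_aX_a(m_a/N)$, and $V_N(\rho)$ is the largest value of a plan.
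\end{definition}

Here $q_a$ is the share of class $a$. The number $M_{ab}$ measures links on which an $a$-player listens to a $b$-player $R$ times as strongly as the reverse. Its part $Z_{ab}^{kl}$ measures the links on which the $b$-player reaches rung $l$ before the $a$-player reaches rung $k$. Thus (P3) asks only that each class has enough exposure \emph{on average} when it climbs.

This is a linear program with $O(|\Theta|^2N^4)$ variables and constraints. It is feasible, since everyone may stay on rung $0$. Let $\mu_0=\min_\tau\mu_\tau$ and $C=2/(\mu_0\min_\tau\alpha_\tau)$. We first show that no network beats the program.

\begin{proposition}\label{prop:upper}
If $\mat W\in\mathcal W_n$ and $\rho'\geq\rho+C/N$, then $K(\mat W,\rho)\leq nV_N(\rho')$.
\end{proposition}

\begin{proof}
Primes denote quantities at return $\rho'$. Start every player on rung $0$, and give a player $i$ on rung $k$ the opinion $f'_{i,k}$. While some player on a rung $k-1$ has exposure at least $(k+1)/N$, move one such player to rung $k$. Let $m_i$ and $\hat y_i$ be the final rungs and opinions. The first player to reach rung $k$ sees only opinions at most $g'_{k-1}$, so $m_i\leq\bar m'$ for all $i$. At the end, $(\mat W\hat{\vect y})_i<(m_i+2)/N$.

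Let $\eta=2(1-\mu_0)/(\mu_0N)$, and suppose that $\vect y\leq\hat{\vect y}+\eta\vect1$. Then $s_i=(\mat W\vect y)_i\leq m_i/N+2/(\mu_0N)$. The slope of $\delta_i$ is at most $1$, so the choice of $C$ gives $X_i(s_i)\leq X'_i(m_i/N)$. Consequently
\[
f_i(s_i)\leq\hat y_i+(1-\mu_0)\frac{2}{\mu_0N}=\hat y_i+\eta.
\]
By induction on the iterates, $\vect y^*\leq\hat{\vect y}+\eta\vect1$. Hence $K(\mat W,\rho)\leq\sum_iX'_i(m_i/N)$.

It remains to extract a plan. Write $\mat W=R\mat\Omega+\mat\Omega^\top$, where $\mat\Omega=\mat W/2$ if $R=1$, and $\mat\Omega=(R\mat W-\mat W^\top)/(R^2-1)$ otherwise. Its entries $\omega_{ij}$ are nonnegative. Classify the players by type and final rung, let $q_a$ be the share of class $a$, and put
\[
M_{ab}=\frac1n\sum\nolimits_{i\in a,\,j\in b}\omega_{ij}.
\]
Let $Z_{ab}^{kl}$ be the same sum over the pairs for which $j$ reached rung $l$ strictly before $i$ reached rung $k$. Then (P1) and (P2) hold. Over these same pairs, the sum of $\omega_{ji}/n$ is at most $M_{ba}-Z_{ba}^{lk}$. Adding the exposures of the members of $a$ at the moments when they climbed to rung $k$ therefore gives (P3).
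\end{proof}

The converse is harder. A plan orders events on each link separately, and these orders may form cycles in which every player waits for another. We need a single timetable that works for each player individually.

\begin{definition}[Blueprint]\label{def:blueprint}
A blueprint has a finite set $\mathcal B$ of blocks. Block $A$ has a type and a size $v_A>0$, and the sizes of type $\tau$ sum to $p_\tau$. There are link sizes with $0\leq E_{AB}\leq RE_{BA}$ and
\[
e_A:=v_A-\sum\nolimits_BE_{AB}\geq0.
\]
Each block has a set of rungs $S_A\subseteq\{1,\dots,\bar m\}$, with real dates $d_{A,k}$ for $k\in S_A$. Let $Y_B(d)=f_{B,l}$, where $l$ is the highest rung of $S_B$ dated at most $d-1$, or $l=0$ if there is none. We require, for all $A$ and $k\in S_A$,
\begin{equation}\label{eq:blueprint}
\sum\nolimits_BE_{AB}Y_B(d_{A,k})+e_Ag_{\bar m}\geq v_Ak/N.
\end{equation}
The deficit is $e=\sum_Ae_A$. The value is $v=\sum_Av_AX_A(m_A/N)$, where $m_A=\max(S_A\cup\{0\})$.
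\end{definition}

In \eqref{eq:blueprint}, missing links are counted as if they carried the highest opinion $g_{\bar m}$. The population can supply this opinion by itself, at a cost controlled by the deficit.

\begin{lemma}\label{lem:build}
There is a constant $D$, depending only on $N$ and $p_{\min}=\min_\tau p_\tau$, such that every blueprint yields, for every $n$, a network $\mat W\in\mathcal W_n$ with
\[
K(\mat W,\rho)\geq nv-D(ne+|\mathcal B|).
\]
If the dates lie in an interval of length $\Lambda$, then this many players cooperate at all times $t\geq T(N+1+\Lambda)$, from any initial state. If a committed type is present, one can take $D=4/p_{\min}$, with $\mat W$ depending only on $n$, that type, the blocks and the links.
\end{lemma}

\begin{proof}
Let $\chi=\lceil ne\rceil+|\mathcal B|\leq2(ne+|\mathcal B|)$, and set $n'=n-3\chi N^N/p_{\min}$ and $D=6N^N/p_{\min}$. If $n'\leq0$, there is nothing to prove. Otherwise, assign $n_A=\lceil n'v_A\rceil$ players to block $A$, and put
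\[
w_{ij}=n'E_{AB}/(n_An_B)\qquad(i\in A,\ j\in B).
\]
These rows sum to at most $1$, and their total shortfall is at most $|\mathcal B|+ne\leq\chi$.

Next, form layers $\mathcal L_0,\dots,\mathcal L_{\bar m}$, where $\mathcal L_k$ has $\chi N^{\bar m-k+1}$ players of a type attaining $g_k$. Each player of $\mathcal L_k$, $k\geq1$, spreads weight $1-1/N$ evenly over $\mathcal L_{k-1}$. Each block player spreads their shortfall evenly over $\mathcal L_{\bar m}$. Make all these new links symmetric. This adds at most $1/N$ to the row of each layer player, so all rows can be completed by self-loops. Unused players have only a self-loop. The construction uses at most $n'p_\tau+|\mathcal B|+2\chi N^N\leq np_\tau$ players of type $\tau$, so $\mat W\in\mathcal W_n$.

From time $T$ onwards, every player has $y_i\geq f_{i,0}$ and $x_i\geq X_i(0)$. If the opinions in $\mathcal L_{k-1}$ stay at least $g_{k-1}$, then by \eqref{eq:cap} the exposures in $\mathcal L_k$ stay at least $g_{k-1}-1/N\geq k/N$. Hence the opinions in $\mathcal L_{\bar m}$ are at least $g_{\bar m}$ from time $TN$ onwards.

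Shift the dates so that the earliest is $0$. We claim that, for $k\in S_A$, each $i\in A$ has $y_i\geq f_{A,k}$ and $x_i\geq X_A(k/N)$ from time $T(N+1+\lfloor d_{A,k}\rfloor)$ onwards. Use induction on $\lfloor d_{A,k}\rfloor$. From $T$ steps before that time, the claim holds for all rungs dated at most $d_{A,k}-1$. By \eqref{eq:blueprint}, the exposure of $i$ is then at least
\[
\frac{n'v_A}{n_A}\,\frac kN+\Big(1-\frac{n'v_A}{n_A}\Big)g_{\bar m}\geq\frac kN.
\]
The claim follows from Assumption~\ref{a:revision}. Thus at least $n'v\geq nv-(n-n')$ players cooperate, as required.

With a committed type, replace all the layers by $\chi$ committed players and take $n'=n-2\chi/p_{\min}$.
\end{proof}

The dates will come from the following result of Jakobsen~\cite{jakobsen}, also stated as Theorem~10 of~\cite{timeability}.

\begin{lemma}\label{lem:timing}
For every integer $m\geq1$ and every $\varepsilon>0$, there are random integers $d_1<\dots<d_m$, taking finitely many values, with the following property. Whenever $I,I'\subseteq\{1,\dots,m\}$ have equal size, the laws of $(d_i)_{i\in I}$ and $(d_i)_{i\in I'}$ are within total variation distance $\varepsilon$.
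\end{lemma}

A player's own dates can therefore be almost independent of how they interleave with a neighbour's. This converts the class averages in (P3) into individual guarantees.

\begin{proposition}\label{prop:lower}
For every $N$, $\liminf_nK_n^*(\rho)/n\geq V_N(\rho)$.
\end{proposition}

\begin{proof}
Take an optimal plan and discard the classes with $q_a=0$. For an ordered pair $(a,b)$ and $\xi\in[0,M_{ab})$, place rung $l$ of the second class before rung $k$ of the first exactly when $Z_{ab}^{kl}>\xi$. By (P2), this interleaves the two increasing lists of rungs. Call the pair together with the interleaving a \emph{pattern} $\psi$, and let $M_\psi$ be the length of the set of $\xi$ producing it. The patterns of $(a,b)$ have total mass $M_{ab}$, and those placing $l$ before $k$ have mass $Z_{ab}^{kl}$.

Apply Lemma~\ref{lem:timing} with $m=2N$, and let $\nu_a$ be the law of the first $m_a$ dates. For a pattern $\psi$, assign $d_1,\dots,d_{m_a+m_b}$ to its rungs in order. This gives a joint law $P_\psi(\vect d,\vect d')$ for the two lists of dates. Its marginals $P_\psi^1$ and $P_\psi^2$ are within $\varepsilon$ of $\nu_a$ and $\nu_b$. On the support of $P_\psi$, put
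\[
\tilde P_\psi(\vect d,\vect d')=P_\psi(\vect d,\vect d')\min\Big\{1,\frac{\nu_a(\vect d)}{P_\psi^1(\vect d)},\frac{\nu_b(\vect d')}{P_\psi^2(\vect d')}\Big\},
\]
and put $\tilde P_\psi=0$ elsewhere. The marginals of $\tilde P_\psi$ are at most $\nu_a$ and $\nu_b$. The mass removed is at most $\sum(P_\psi^1-\nu_a)^++\sum(P_\psi^2-\nu_b)^+\leq2\varepsilon$.

The blocks are the pairs $A=(a,\vect d)$ with $\nu_a(\vect d)>0$. Such a block has size $q_a\nu_a(\vect d)$, rungs $1,\dots,m_a$, and dates $\vect d$. For $B=(b,\vect d')$, set
\[
M_{AB}=\sum\nolimits_\psi M_\psi\tilde P_\psi(\vect d,\vect d'),\qquad E_{AB}=RM_{AB}+M_{BA},
\]
where the sum is over the patterns of $(a,b)$. Then $E_{AB}\leq RE_{BA}$.

To verify \eqref{eq:blueprint}, give $A$ a quota $RM_\psi\nu_a(\vect d)$ for each pattern whose first class is $a$, and a quota $M_\psi\nu_a(\vect d)$ for each pattern whose second class is $a$. By (P1), the quotas sum to $v_A$. The bounds on the marginals of $\tilde P_\psi$ show that the links of $A$ exceed no quota, so $e_A\geq0$ is the total unused quota.

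The dates are integers and respect the patterns. On a link arising from $\psi$, the value $Y_B(d_{A,k})$ is therefore the partner's opinion just before rung $k$ in $\psi$. If every quota were filled at this opinion, the total would be $\nu_a(\vect d)$ times the left-hand side of (P3). Unused quota is counted at $g_{\bar m}$, which is no smaller. Hence \eqref{eq:blueprint} holds.

The blueprint has value $V_N(\rho)$ and deficit at most $2\varepsilon(R+1)\sum_{a,b}M_{ab}=2\varepsilon$. Apply Lemma~\ref{lem:build}, let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:capacity}
For every population, every $R\geq1$ and every $\rho$, the following limits exist and agree:
\[
V(\rho):=\lim_{n\to\infty}\frac{K_n^*(\rho)}n=\sup_n\frac{K_n^*(\rho)}n=\lim_{N\to\infty}V_N(\rho).
\]
Moreover, $V(\rho-C/N)\leq V_N(\rho)\leq V(\rho)$ for every $N\geq2$.
\end{theorem}

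\begin{proof}
Fix $\mat W\in\mathcal W_n$. For large $N$, Proposition~\ref{prop:least} gives $K(\mat W,\rho)=K(\mat W,\rho-C/N)$, which is at most $nV_N(\rho)$ by Proposition~\ref{prop:upper}. Together with Proposition~\ref{prop:lower}, this gives
\[
\sup_n\frac{K_n^*}n\leq\liminf_NV_N\leq\sup_NV_N\leq\liminf_n\frac{K_n^*}n.
\]
All these quantities are therefore equal, and both limits exist. The last assertion follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\end{proof}

One program of polynomial size thus locates the capacity up to a shift of $C/N$ in the return. No outside seeding is assumed. If nobody has a prejudice and $\rho<1$, then $\bar m=0$ and $V=0$, in agreement with~\cite[Theorem~1]{source}.

\begin{remark}
For $R=1$, the supremum is unchanged if we allow only connected regular graphs with equal weights and no self-loops. By Proposition~\ref{prop:least}, we may perturb $\mat W$ so that $w_{ij}=k_{ij}/d$ with integers $k_{ij}=k_{ji}\geq2$. Replace each player by $2d$ copies. Join the copies of $i$ and $j\neq i$ by a $k_{ij}$-regular bipartite graph, and the copies of $i$ by a connected $k_{ii}$-regular graph. Every copy then has the same iterates as its original.
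\end{remark}

\subsection{Undirected Networks}

In this subsection $R=1$, and a much simpler construction is available. Consider finitely many groups $a$, each of one type, with shares $q_a>0$ that sum to $p_\tau$ over each type $\tau$. Let $E_{ab}=E_{ba}\geq0$ satisfy $\sum_bE_{ab}=q_a$.

The \emph{chain} of length $L$ has blocks $(a,z)$ of size $q_a/L$, for $z=1,\dots,L$. It links $(a,z)$ to $(b,z')$ with size $E_{ab}/((2N+1)L)$ whenever $|z-z'|\leq N$. It is thus a line of identical communities, and its deficit is at most $2N/L$. A \emph{chain network} is one that Lemma~\ref{lem:build} builds from a chain.

Let $S$ be a set of pairs $(a,k)$ with $1\leq k\leq\bar m$ and $\Delta_{a,k}>0$. Put $y_a(S)=f_{a,0}+\sum_{k:(a,k)\in S}\Delta_{a,k}$ and
\[
\Phi_N(S)=\frac12\sum_{a,b}E_{ab}y_a(S)y_b(S)-\!\!\sum_{(a,k)\in S}\!\!q_a\Delta_{a,k}\frac{k+1}N.
\]
We call $S$ \emph{cohesive} if none of its subsets has a larger value of $\Phi_N$. For $\sigma=(a,k)$ and $\sigma'=(b,l)$ in $S$, write
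\[
Q_{\sigma\sigma'}=E_{ab}\Delta_\sigma\Delta_{\sigma'},\quad
\zeta_\sigma=\Delta_\sigma\Big(q_a\frac{k+1}N-\sum_bE_{ab}f_{b,0}\Big).
\]
Expanding $\Phi_N(S)-\Phi_N(S\setminus S')$ shows that $S$ is cohesive exactly when
\begin{equation}\label{eq:cohesive}
\sum_{\sigma\in S'}\zeta_\sigma\leq\frac12\sum_{\substack{\sigma,\sigma'\in S\\ \sigma\in S'\text{ or }\sigma'\in S'}}Q_{\sigma\sigma'}\qquad\text{for all }S'\subseteq S.
\end{equation}

The next proof finds dates by convex minimisation, in the way that Zermelo~\cite{zermelo} fitted ratings to tournament scores.

\begin{lemma}\label{lem:chain}
If $S$ is cohesive, there are numbers $d_\sigma\geq0$, $\sigma\in S$, with the following property. For every $L$, the chain is a blueprint when block $(a,z)$ has the rungs $k$ with $(a,k)\in S$, dated $z+d_{(a,k)}$.
\end{lemma}

\begin{proof}
Let $\xi$ be uniform on $[-N-\frac12,N+\frac12]$, with distribution function $\Psi$. For $\vect d\geq\vect0$, define
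\begin{multline*}
H(\vect d)=\frac12\sum_{\sigma,\sigma'}Q_{\sigma\sigma'}\,\mathbb E\max\{d_\sigma,d_{\sigma'}+\xi\}\\
-\sum_\sigma\zeta_\sigma d_\sigma+\frac1{4N}\sum_{\sigma=(a,k)}q_a\Delta_\sigma d_\sigma.
\end{multline*}
By Jensen's inequality, each expectation is at least $\max\{d_\sigma,d_{\sigma'}\}$. Apply \eqref{eq:cohesive} to $S'=\{\sigma:d_\sigma>t\}$ and integrate over $t>0$. This shows that the first two terms of $H$ have a nonnegative sum. The third term then ensures that $H$ attains a minimum.

The function $H$ is continuously differentiable, and all its partial derivatives are nonnegative at the minimum. Using the symmetry of $Q$ and of $\xi$, and dividing by $\Delta_\sigma$, we obtain for each $\sigma=(a,k)$
\[
\sum_bE_{ab}\Big[f_{b,0}+\!\!\sum_{\sigma'=(b,l)\in S}\!\!\Delta_{\sigma'}\Psi(d_\sigma-d_{\sigma'})\Big]\geq q_a\frac{k+3/4}N.
\]
For any real $t$, the proportion of the integers $j\in[-N,N]$ with $j\leq t-1$ is at least $\Psi(t)-3/(4N)$. Also,
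\[
Y_{(b,z+j)}(z+d_\sigma)\geq f_{b,0}+\sum_{\substack{\sigma'=(b,l)\in S\\ j\leq d_\sigma-d_{\sigma'}-1}}\Delta_{\sigma'}.
\]
For positions $z+j$ outside the chain, $g_{\bar m}$ obeys the same lower bound. Average over $j$, and use that the increments of each group sum to at most $1$. The left-hand side of \eqref{eq:blueprint} is then at least $(q_a/L)\,k/N$, as required.
\end{proof}

We also need a potential for the original dynamics. Let $f_i^{-1}(v)=\inf\{s\in[0,1]:f_i(s)\geq v\}$. For $y_i\in[f_i(0),f_i(1)]$, define
\begin{align*}
G_i(y_i)&=\int_{f_i(0)}^{y_i}f_i^{-1}(v)\,dv,\\
\Phi(\vect y)&=\tfrac12\vect y^\top\mat W\vect y-\sum\nolimits_iG_i(y_i).
\end{align*}
By left-continuity, $f_i(s)$ is the smallest maximiser of $v\mapsto vs-G_i(v)$. Changing $y_i$ to $v$ changes $\Phi$ by
\[
\big(vs_i-G_i(v)\big)-\big(y_is_i-G_i(y_i)\big)+\tfrac12w_{ii}(v-y_i)^2.
\]
Hence a revision by one player never lowers $\Phi$. Furthermore, at a maximiser $\vect y$ of $\Phi$, each $y_i$ maximises $vs_i-G_i(v)$, so $\vect y\geq\vect F(\vect y)$. Let $K^\Phi(\mat W)$ be the smallest value of $\sum_iX_i((\mat W\vect y)_i)$ over the maximisers of $\Phi$.

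\begin{theorem}\label{thm:undirected}
Let $R=1$, and fix the population and $\rho$.

\emph{(i)} For each fixed $N$, there are chain networks on which at least $nV_N(\rho)-O(\sqrt n)$ players cooperate permanently after $O(T\sqrt n)$ timesteps, from any initial state.

\emph{(ii)} If a committed type is present, then
\[
V(\rho)=\sup_n\max_{\mat W\in\mathcal W_n}K^\Phi(\mat W)/n.
\]
\end{theorem}

\begin{proof}
For (i), take an optimal plan and use its classes with $q_a>0$ as groups. Let $S$ contain all $(a,k)$ with $1\leq k\leq m_a$ and $\Delta_{a,k}>0$. Omitting the zero increments preserves the value, since a change of action forces a change of opinion.

For $\sigma=(a,k)$ and $\sigma'=(b,l)$, put
\[
O_{\sigma\sigma'}=\big(Z_{ab}^{kl}+M_{ba}-Z_{ba}^{lk}\big)\Delta_\sigma\Delta_{\sigma'}\geq0.
\]
Then $O_{\sigma\sigma'}+O_{\sigma'\sigma}=Q_{\sigma\sigma'}$, and (P3) gives $\zeta_\sigma\leq\sum_{\sigma'}O_{\sigma\sigma'}$. Summing over $\sigma\in S'$ yields \eqref{eq:cohesive}. Now apply Lemmas~\ref{lem:chain} and~\ref{lem:build} with $L=\lceil\sqrt n\rceil$.

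For (ii), a maximiser of $\Phi$ satisfies $\vect y\geq\vect F(\vect y)$, and so $\vect y\geq\vect y^*$. Thus $K\leq K^\Phi$, which gives one inequality.

For the other, fix $\mat W\in\mathcal W_n$. Treat each player as a group, with $q_i=1/n$ and $E_{ij}=w_{ij}/n$. The committed type gives $\bar m=N-1$. Let $S_N$ maximise $\Phi_N$ over all admissible sets $S$, and let $m_i$ be the highest rung of $i$ in $S_N$, or $0$ if there is none. The set $S_N$ is cohesive. Applying Lemmas~\ref{lem:chain} and~\ref{lem:build} to ever larger populations and longer chains gives
\begin{equation}\label{eq:chainvalue}
V(\rho)\geq\frac1n\sum\nolimits_iX_i(m_i/N).
\end{equation}

On $(f_{i,k-1},f_{i,k}]$, the nondecreasing function $f_i^{-1}$ lies between $(k-1)/N$ and $k/N$. Hence $n\Phi_N(S)\leq\Phi(\vect y(S))$ for every $S$. The gap is at most $2n/N$ if $S$ contains, for each player, exactly the positive increments up to some rung.

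Some maximiser of $\Phi$ has each $y_i$ in the range of $f_i$: take any maximiser and let the players revise once each, in turn. By left-continuity, this maximiser is a limit of vectors $\vect y(S)$ of the kind just described, as $N\to\infty$. Therefore $\Phi(\vect y(S_N))\to\max\Phi$, and along a subsequence $\vect y(S_N)$ tends to a maximiser $\vect y^\circ$.

Suppose that $X_i((\mat W\vect y^\circ)_i)=1$. Since $y_i^\circ\geq F_i(\vect y^\circ)$, the opinion $y_i^\circ$ exceeds by at least $\mu_i$ every value $f_i(s)$ with $X_i(s)=0$. As $f_i(m_i/N)\geq y_i(S_N)$, we get $X_i(m_i/N)=1$ far along the subsequence. By \eqref{eq:chainvalue}, $V(\rho)\geq K^\Phi(\mat W)/n$.
\end{proof}

On a given network, best responses may stall far below the maximiser of the potential. Part (ii) says that placing copies of that network along a line removes the obstacle. It also lets us evaluate the capacity by hand.

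\begin{corollary}\label{cor:formula}
Let $R=1$. Suppose that a fraction $p_0\in(0,1)$ of the players is committed, and that the others have $\gamma_i=0$, a common ratio $\mu_i=\mu$, and costs
\[
c_i:=\frac{2\alpha_i(1-\rho)}{\beta_i\mu}\in\Big(0,\frac12\Big].
\]
Let $\bar c(q)$ be the mean cost of the cheapest uncommitted players who make up a fraction $q$ of the population. With $h(c)=\mu c/(1-(1-\mu)c)$,
\[
V(\rho)=p_0+\max\big\{q\in(0,1-p_0]:\ q\,h(\bar c(q))\leq p_0\big\}.
\]
\end{corollary}

\begin{proof}
Write $\phi=1-\mu$. An uncommitted player cooperates exactly when $s>\theta_i=(1+c_i)/2$. The function $q\,h(\bar c(q))$ is continuous and strictly increasing, and it tends to $0$ with $q$. Call the maximum in the statement $q^*$.

For the upper bound, fix $\mat W$. Every $\vect y\leq\vect y^*$ in the domain of $\Phi$ has $\Phi(\vect y)\leq\Phi(\vect y^*)$. Indeed, applying $y_i\mapsto\max\{y_i,F_i(\vect y)\}$ cyclically never lowers $\Phi$ and converges to $\vect y^*$. With $U_i(y)=y^2/2-G_i(y)$, we have
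\[
\Phi(\vect y)=\sum\nolimits_iU_i(y_i)-\tfrac14\sum\nolimits_{i,j}w_{ij}(y_i-y_j)^2.
\]
For an uncommitted player, direct integration gives
\[
U_i(y)=\begin{cases}-\frac{\mu}{2\phi}y^2,&y\leq\phi\theta_i,\\[2pt]
-\frac{\mu c_i}2-\frac{\mu}{2\phi}(1-y)^2,&y\geq\phi\theta_i+\mu.\end{cases}
\]

Suppose that $qn>0$ uncommitted players cooperate at $\vect y^*$, with mean cost $c$. Replace every uncommitted opinion by $\min\{y_i^*,\phi c\}$, noting that $c<\theta_i$. No defector's $U_i$ falls, and each of the $qn$ cooperators gains at least $\mu(c_i-\phi c^2)/2$. Disagreement between uncommitted players does not grow. The links to committed players lower $\Phi$ by at most $np_0(1-\phi c)^2/2$. Since $\Phi$ cannot increase,
\[
q\mu c(1-\phi c)\leq p_0(1-\phi c)^2.
\]
Thus $q\,h(c)\leq p_0$. As $c\geq\bar c(q)$, we conclude that $q\leq q^*$.

For the lower bound, take a rational $q\in(0,q^*)$, write $c=\bar c(q)$, and choose $w_0$ with $h(c)<w_0<\min\{1,p_0/q\}$. Form a group of the $qn$ cheapest uncommitted players. Each member spreads weight $w_0$ evenly over the committed players and $1-w_0$ evenly over the group. Make the links symmetric and complete all rows by self-loops. By Theorem~\ref{thm:undirected}(ii), it suffices to show that the whole group cooperates at every maximiser of $\Phi$.

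At a maximiser, the members share an exposure $s$, and Young's equality gives $G_i(y_i)=y_is-\int_0^sf_i$. The terms of $\Phi$ involving the group therefore sum to $qn\,\Gamma(s)$, where
\[
\Gamma(s)=\int_0^s\bar f(t)\,dt-\frac{(s-w_0)^2}{2(1-w_0)}
\]
and $\bar f$ is the group average of the $f_i$. Setting all its opinions to $1$ would give $qn\,\Gamma(1)$.

Suppose that a proportion $\pi>0$ of the group has $\theta_i\geq s$, with mean cost $c'$. Put $\kappa=((1-w_0)^{-1}-\phi)/\mu$. The inequality $w_0>h(c)$ is equivalent to $\kappa>1/(1-c)$. Integrating from $s$ to $1$, and then minimising the quadratic in $1-s$, we find
\begin{align*}
\frac{\Gamma(1)-\Gamma(s)}\mu&=\frac\kappa2(1-s)^2-\pi(1-s)+\frac\pi2(1-c')\\
&>\frac\pi2\big[(1-c')-\pi(1-c)\big].
\end{align*}
Since $c'\leq1/2$, we have $1-c\leq\pi(1-c')+1-\pi\leq(2-\pi)(1-c')$. As $\pi(2-\pi)\leq1$, the bracket is nonnegative. Hence $\Gamma(1)>\Gamma(s)$, a contradiction.
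\end{proof}

The cost $c_i$ is the ratio of the two sides of the condition in~\cite[Theorem~1]{source}, under which cooperation can persist when every $c_i<1$. In the setting of Corollary~\ref{cor:formula}, the mean cost also determines how large a minority is needed for cooperation to emerge. For example, let $\mu=1/2$ and let the mean cost be $0.1$. Then $V=1$ exactly when $p_0\geq1/20$. On the complete network $w_{ij}=1/n$, by contrast, exposures starting from $(\vect0,\vect0)$ stay at most $1/2$ whenever $p_0\leq1/3$, and nobody joins the minority.

\subsection{Increasing Returns}

Suppose now that raising the number of contributors from $k$ to $k+1$ raises each player's reward by $\varrho(k/n)$, where $\varrho:[0,1]\to\mathbb R$ is continuous and nondecreasing. Only the material gain from cooperating changes. The dynamics are therefore \eqref{eq:update}, with $\rho$ replaced for player $i$ by $\varrho(\sum_{j\neq i}x_j(t)/n)$.

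This update is monotone in $(\vect x,\vect y)$. Iterating it synchronously from $(\vect0,\vect0)$ defines the guaranteed number of cooperators $K(\mat W,\varrho)$, exactly as in Proposition~\ref{prop:least}. Lowering $\varrho$ by a small constant does not change this number, since it is reached after finitely many strict inequalities.

One network must now work at every stage of the movement. A \emph{joint plan of length $J$} has classes consisting of a type and $J$ final rungs $m^0,\dots,m^{J-1}\leq N-1$. It has one pair $(q,M)$ satisfying (P1). For each $j<J$, it has its own variables $Z$, satisfying (P2) and (P3) with final rungs $m^j$ and return $\varrho(j/N)$. The corresponding value must be at least $(j+1)/N$. These conditions form a finite linear system. Let $J_N$ be the greatest feasible length, or $0$ if there is none.

\begin{theorem}\label{thm:nonlinear}
Let $R\geq1$, and suppose that some type is committed at the return $\varrho(0)$. Then the limits
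\[
\lim_{n\to\infty}\max_{\mat W\in\mathcal W_n}\frac{K(\mat W,\varrho)}n\qquad\text{and}\qquad\lim_{N\to\infty}\frac{J_N}N
\]
exist and agree, and no finite network in any $\mathcal W_n$ exceeds their value.
\end{theorem}

\begin{proof}
Fix $\mat W\in\mathcal W_n$, let $\kappa=K(\mat W,\varrho)/n$, and choose $\eta>0$ with $K(\mat W,\varrho-\eta)=\kappa n$. For $0\leq\kappa'<\kappa$, the linear model with the constant return $\varrho(\kappa')-\eta$ guarantees more than $\kappa'n$ cooperators. Otherwise its limit from $(\vect0,\vect0)$ would bound all iterates of the nonlinear model with $\varrho-\eta$, giving $\kappa\leq\kappa'$.

For large $N$, uniform continuity gives
\[
\varrho(j/N)\geq\varrho((j+1)/N)-\eta+C/N\qquad(0\leq j<N).
\]
For each $j$ with $(j+1)/N<\kappa$, run the process from the proof of Proposition~\ref{prop:upper} on $\mat W$ at the return $\varrho(j/N)$. Classify the players by type and by all their final rungs. That proof then yields a joint plan of length $\lceil\kappa N\rceil-1$. Hence $\kappa\leq\liminf_NJ_N/N$.

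Conversely, take a joint plan of length $J=J_N\geq1$. Repeat the proof of Proposition~\ref{prop:lower}, now letting $\xi$ determine $J$ interleavings at once. Date them with $J$ independent copies of the random sequence, so that a block carries $J$ lists of dates. The total variation errors become at most $J\varepsilon$. The same blocks and links, with deficit at most $2J\varepsilon$, form a blueprint of value at least $(j+1)/N$ at each return $\varrho(j/N)$.

Blueprints depend on the return only through the finitely many values $X_\tau(k/N)$. For all small $\eta>0$, independently of $\varepsilon$, these values are unchanged when $\varrho(j/N)$ is replaced by $\rho_j=\varrho(\max\{0,j/N-\eta\})$. Take $\varepsilon$ small and then $n$ large. The last part of Lemma~\ref{lem:build} gives a single network with
\[
K(\mat W,\rho_j)\geq n\big((j+1)/N-\eta\big)+1\qquad(0\leq j<J).
\]
In the nonlinear model, every return is at least $\rho_0$. If all returns are eventually at least $\rho_j$, then by monotonicity at least $K(\mat W,\rho_j)$ players eventually cooperate. All returns are then eventually at least $\rho_{j+1}$. By induction, $K(\mat W,\varrho)/n\geq J_N/N-\eta$. Since $\eta$ is arbitrarily small, we conclude as in Theorem~\ref{thm:capacity}.
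\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the largest fraction of a large heterogeneous population whose cooperation can be guaranteed by a network with bounded link imbalance. The answer is a limit of linear programs, and on undirected networks it is approached by chains of communities.

Three questions remain. First, for $R>1$ and in Theorem~\ref{thm:nonlinear}, our construction relies on Lemma~\ref{lem:timing}, whose dates necessarily range over a tower of exponentials~\cite{timeability}. We do not know whether populations of moderate size can approach the capacity in these cases. Second, the systems in Theorem~\ref{thm:nonlinear} are not of polynomial size, and a compact form would be useful. Third, decreasing returns destroy the monotonicity on which our proofs rest, and the capacity in that case is unknown.

\appendix

\textit{Proof of Proposition~\ref{prop:least}:} The map $\vect F$ is monotone, so the iterates $\vect y^k$ increase. Left-continuity gives $\vect F(\vect y^*)=\vect y^*$. If a trajectory satisfies $\vect y(t)\geq\vect y^k$ for all $t\geq kT$, then Assumption~\ref{a:revision} gives $\vect y(t)\geq\vect y^{k+1}$ for all $t\geq(k+1)T$. By induction, this holds for every $k$ and every initial state.

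For some finite $k$, every player counted by $K$ has $\delta_i((\mat W\vect y^k)_i)>0$. These players cooperate from time $(k+1)T$ onwards. From $(\vect0,\vect0)$, induction gives $\vect y(t)\leq\vect y^*$ for all $t$, so no other player cooperates.

Finally, $f_i$ is nondecreasing in both $s$ and $\rho$, and it is jointly lower semicontinuous. Each $\vect y^k$ is therefore nondecreasing in $\rho$ and lower semicontinuous in $(\mat W,\rho)$. Hence $K$ is nondecreasing in $\rho$, and the finitely many strict inequalities above survive small perturbations. \hfill$\qed$

\end{document}
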